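# Optimal Model-free Tests for the Closeness of Influence of Two Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrabi and Rossi (2023) gave a finite-sample test of the hypothesis that exchanging two features moves the conditional law of the response by at most $\tau$ in average total variation. We strengthen their type I error theorem and determine what tests with this guarantee can detect. Our theorem allows arbitrarily asymmetric feature distributions, given a working model for them, and covers score functions that the data are too few to learn. For continuous features we give a necessary and sufficient condition for an alternative to be detectable, and one test that detects all such alternatives. We then find the optimal sample size in $d$-dimensional linear regression. There are thresholds $\Delta_0<\Delta_1\le\Delta_2\le\cdots$, taking infinitely many values, such that $\Theta(d^{2k/(2k+1)})$ samples are necessary and sufficient when $\Delta_{k-1}<\tau<\Delta_k$. In this range the original test needs $\Omega(d)$ samples, however its score is trained.

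## 1 Introduction

Suppose we observe iid pairs $(x,y)\in\mathbb R^d\times\mathbb R$ and wish to compare the roles of features $i$ and $j$. A regression model would let us compare two coefficients. Without a model, one can ask how far $\mathcal L(Y|X)$ moves when the two features are exchanged. Mehrabi and Rossi (2023), henceforth MR, test whether this movement is at most a tolerance $\tau$. Their main theorem controls type I error for every conditional law and every sample size, given a bound $\tau_X$ on the asymmetry of the features.

That theorem leaves open how much power the guarantee must cost:

> *(\*) Which differences in influence can a test with model-free, finite-sample validity detect, and from how many samples?*

We answer the first part exactly for continuous features. We answer the second, up to constant factors, for high-dimensional linear regression.

### 1.1 Motivation Behind Question (\*)

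A failure to reject may lead an analyst to merge two features, so the blind spots of a test matter. The MR test has two. First, it misses some alternatives at every sample size, and never rejects if $\tau+\tau_X\ge1/2$. Second, it needs a good score function, which can be too expensive to fit when $n\ll d$. Question (\*) asks how much of each limitation is shared by all valid tests.

### 1.2 Related Work

For $\tau=0$ and a known feature law, conditional randomization gives exact tests (Candès et al., 2018). Berrett et al. (2020) study errors in that law, and Chiu et al. (2025) treat conditional group symmetry. For positive tolerance, the closest methods turn a classifier or regression function into a lower confidence bound on a distance or an importance measure (Michel et al., 2020; Zhang and Janson, 2020; Wang et al., 2024). Our first decision rule belongs to this family. Shi et al. (2026) obtain tolerant tests from classes of bounded VC dimension. Our impossibility proof uses mixing over a fine partition, in the spirit of Shah and Peters (2020) and Barber (2020).

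The closest high-dimensional work is Kong and Valiant (2018). They estimate unexplained variance from $o(d)$ samples using unbiased polynomial estimators, and sample sizes of the form $d^{1-1/h}$ appear in their analysis. Their guarantees require distributional assumptions that a model-free null does not supply. Chen et al. (2026) prove a $\widetilde\Omega(d^{2/3})$ sample lower bound for a different problem, distribution-robust halfspace testing.

Two points delimit our contribution.

1. *(Borrowed tools.)* We use unbiased estimation of polynomial approximations (Lepski et al., 1999), moment matching along a hidden direction (Diakonikolas et al., 2017), its duality with one-sided approximation (see Gollakota et al., 2023), and the cavity method (Talagrand, 2011).
2. *(Meaning of optimality.)* The regression lower bound concerns tests valid on the null of MR with $\tau_X=0$. Such tests may rely on swap invariance of the features, but not on their being Gaussian.

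### 1.3 Summary of contributions and organization

- Section 2 proves the strengthened type I error theorem. It charges only for the error of a working feature model, and it permits scores that depend on the unknown distribution.
- Section 3 first characterizes the detectable alternatives. Write $D$ for the total variation distance between the joint law and its swap. In the setting of MR, detection is possible exactly when $D>\tau+\tau_X$. Their test requires $D-D^2/2>\tau+\tau_X$.
- Section 3 then gives matching upper and lower bounds for linear regression, and separates our test from theirs by a power of $d$.

### 1.4 Notation

Let $\bar x$ be $x$ with coordinates $i,j$ exchanged. If $(X,Y)\sim P$, let $\bar P$ be the law of $(\bar X,Y)$ and let $K_x$ be the law of $Y$ given $X=x$. Put
$$D(P)=d_{\mathsf{TV}}(P,\bar P),\qquad \Delta(P)=\mathbb E\,d_{\mathsf{TV}}(K_X,K_{\bar X}).$$
These agree when the law of $X$ is swap invariant.

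Let $O=\{X,\bar X\}$ be the unordered pair, and let $w_P(x)=\mathbb P(X=x\mid O=\{x,\bar x\})$, with $w_P(x)=1/2$ if $x=\bar x$. When $w_P(\bar x)=0$, the law $P$ does not determine $K_{\bar x}$, and we take $K_{\bar x}=K_x$. Matrix norms are operator norms, and $\Phi,\varphi$ are the standard normal cdf and density.

## 2 Problem Formulation

Fix a working model $w:\mathbb R^d\to(0,1)$ with $w(x)+w(\bar x)=1$. The null hypothesis is
$$\mathcal H_0:\qquad \Delta(P)\le\tau,\qquad 2\,\mathbb E|w_P(X)-w(X)|\le\tau_X. \tag{1}$$
We call the second inequality the *feature condition*. A test is *valid* if it rejects with probability at most $\alpha$ under every law satisfying (1). For $w\equiv1/2$, the feature condition reads $d_{\mathsf{TV}}(\mathcal L(X),\mathcal L(\bar X))\le\tau_X$, which is the assumption of MR.

**Definition 2.1 (Admissible score).** For $\kappa>0$, a measurable $g$ is *$\kappa$-admissible* if, for all $x,y,y'$,
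$$w(x)g(x,y)+w(\bar x)g(\bar x,y')\le\mathbb I(y\ne y'),\qquad g(x,y)\le2\kappa w(\bar x).$$

Clipping $g$ from below at $-2\kappa w(\bar x)$ preserves both inequalities and gives $|g|\le B:=2\kappa\sup w$.

**Proposition 2.2.** *For every $P$ and every $\kappa$-admissible $g$,*
$$\mathbb E[g(X,Y)\mid O]\le d_{\mathsf{TV}}(K_X,K_{\bar X})+2\kappa|w_P(X)-w(X)|.$$

All proofs are in Appendix A.

### 2.1 Closeness-of-influence testing

**Test statistics.** The simplest statistic is the sample mean of an admissible score. In high dimensions, a good score involves an unknown function of the form $s(x)=\mathbb E\,\phi(x;X',Y')$. Even when $s(x)$ cannot be estimated accurately, its powers have unbiased estimators, whose errors may average out over the sample. We therefore use scores that are polynomials in $s$.

> **Algorithm 1.**
>
> **Input:** Data $(x_m,y_m)_{m\le n}$ and $(x'_l,y'_l)_{l\le n}$, with $n\ge2k\ge2$. A number $\Lambda>0$. A function $\phi$ with $\phi(\bar x;\cdot)=\phi(x;\cdot)$. A polynomial $\Psi(x,y,s)=\sum_{h=0}^{2k}c_h(x,y)s^h$, with $|c_h|\le C_\Psi$, that is $\kappa$-admissible for each $s\in\mathbb R$.
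>
> 1. Form the matrix $\Xi_{ml}=\phi(x_m;x'_l,y'_l)$ and the averages
> $$\hat s_{m,h}=\binom nh^{-1}\sum_{I\subset[n],\,|I|=h}\ \prod_{l\in I}\Xi_{ml}.$$
> 2. Set
> $$\epsilon_n^2=32k\,16^k(C_\Psi+1)^2\,\frac{\log(2e/\alpha)}{\alpha}\,\frac{\Lambda}{n^{1+1/(2k)}}.$$
>
> **Output:**
> $$\hat T=\frac1n\sum_{m=1}^n\Big[\sum_{h=0}^{2k}c_h(x_m,y_m)\hat s_{m,h}-\epsilon_n(1+\hat s_{m,2k})\Big].$$

**Decision rule.** For clipped $\kappa$-admissible scores $g_1,\dots,g_n$, reject when
$$\frac1n\sum_m g_m(x_m,y_m)\ge\tau+\kappa\tau_X+B\sqrt{\frac{2\log(1/\alpha)}n}. \tag{2}$$
For Algorithm 1, reject when
$$\epsilon_n\le1,\qquad\|\Xi\|^2\le n\Lambda,\qquad\text{and}\qquad\hat T\ge\tau+\kappa\tau_X+B\sqrt{\frac{2\log(2/\alpha)}n}. \tag{3}$$

**Size of the test.** The norm check in (3) takes the place of moment assumptions on the data.

**Theorem 2.3.** *For every $n$ and $d$:*

*(a) Rule (2) is valid, even if the scores are chosen as functions of $O_1,\dots,O_n$.*

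*(b) Rule (3) is valid for every choice of $\Psi$, $\phi$ and $\Lambda$ allowed in Algorithm 1.*

### 2.2 Effect of feature asymmetry

If $X$ has a known positive density $p_X$, take $w(x)=p_X(x)/(p_X(x)+p_X(\bar x))$. Then $\tau_X=0$, however asymmetric the features are. This covers every known nondegenerate Gaussian law.

For comparison, take $w\equiv1/2$. The MR statistic $U_n$ averages $n/2$ independent indicators with mean
$$\pi_T(P)=\mathbb P\big(T(X_1,Y_1)\ge T(\bar X_2,Y_2)\big),$$
where ties are broken at random. Their test rejects when $|U_n-\frac12|\ge\tau+\tau_X+\sqrt{\log(2/\alpha)/n}$.

**Proposition 2.4.** *For every score $T$, we have $|\pi_T(P)-\frac12|\le D(P)-D(P)^2/2$. If the right side is at most $\tau+\tau_X$, the MR test has power at most $\alpha$ at every sample size.*

## 3 Power Analysis

For a law $Q$ satisfying the feature condition, define
$$\Gamma(Q)=\sup\{\mathbb E_Qg-\kappa\tau_X:\ \kappa>0,\ g\text{ is }\kappa\text{-admissible}\}.$$

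**Theorem 3.1.**

*(a) There is one sequence of valid tests whose type II error decays exponentially in $n$ at every such $Q$ with $\Gamma(Q)>\tau$.*

*(b) If $\Gamma(Q)\le\tau$ and $X$ has no atoms under $Q$, then every valid test has power at most $\alpha$ at $Q$, for every $n$.*

*(c) If $w\equiv1/2$, then $\Gamma(Q)=(D(Q)-\tau_X)_+$. If $\tau_X=0$, then $\Gamma(Q)=\Delta(Q)$.*

We now turn to the two models studied by MR, with $w\equiv1/2$.

**Linear regression setup.** Let $x\sim\mathsf N(0,I_d)$ and $y=x^{\mathsf T}\theta+\sigma\varepsilon$, with independent standard normal noise, and take $\tau_X=0$. Put $u=(x_i-x_j)/\sqrt2$. Let $z\in\mathbb R^{d-1}$ consist of $(x_i+x_j)/\sqrt2$ and the remaining features. The swap sends $(u,z)$ to $(-u,z)$, and the model becomes
$$y=bu+r\,v^{\mathsf T}z+\sigma\varepsilon,\qquad b=(\theta_i-\theta_j)/\sqrt2,\qquad\|v\|=1.$$
Call this law $Q_v$. Fix $b,r,\sigma>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $n^*(d,\tau)$ be the smallest sample size at which some valid test has power at least $1-\beta$ at every $Q_v$.

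With $V=v^{\mathsf T}Z$, the law of $(U,Y,V)$ depends on neither $d$ nor $v$, and
$$\Delta_\infty:=\Delta(Q_v)=\mathbb E\,\mathrm{sign}\big(U(Y-rV)\big)=\frac2\pi\arctan\frac b\sigma.$$
A *certificate* is a polynomial $\Psi(u,y,s)$ in $s$, with bounded measurable coefficients, that is bounded above and satisfies
$$\Psi(u,y,s)+\Psi(-u,y',s)\le2\,\mathbb I(y\ne y')\qquad\text{for all }u,y,y',s. \tag{4}$$
Let $\Delta_k$ be the supremum of $\mathbb E\Psi(U,Y,V)$ over certificates of degree at most $2k$.

**Theorem 3.2.** *The following hold with positive constants $c,C$ that do not depend on $d$.*

*(a) If $k\ge0$ and $\tau<\Delta_k$, then $n^*(d,\tau)\le Cd^{2k/(2k+1)}$. The bound is attained by (2) for $k=0$ and by (3) for $k\ge1$.*

*(b) If $k\ge1$ and $\tau>\Delta_{k-1}$, then $n^*(d,\tau)\ge cd^{2k/(2k+1)}$.*

*(c) If $\tau\ge\Delta_\infty$, then $n^*(d,\tau)=\infty$.*

*In particular,*
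$$n^*(d,\tau)=\Theta\big(d^{2k/(2k+1)}\big)\qquad\text{for }\Delta_{k-1}<\tau<\Delta_k.$$

The proof also gives a test that attains these rates without knowing $b,r,\sigma$. The next result locates the thresholds.

**Proposition 3.3.** *We have $\Delta_0=\frac2\pi\arctan\big(b/\sqrt{r^2+\sigma^2}\big)<\Delta_1$. For all $k\ge1$,*
$$c/k\le\Delta_\infty-\Delta_k\le C/k,$$
*where $c,C>0$ depend only on $b,r,\sigma$.*

The optimal sample size therefore jumps from a constant to $d^{2/3}$ at $\Delta_0$, and then passes through infinitely many further transitions. As $\tau\uparrow\Delta_\infty$, the exponent of $d$ is $1-\Theta(\Delta_\infty-\tau)$. Every fixed detectable gap can thus be detected from $o(d)$ samples. Training a score for the MR test cannot achieve this.

**Proposition 3.4.** *Let $\tau>\Delta_0$ and $\eta>0$. There is $c>0$ such that the following holds for all large $d$. If $T$ is fitted by any method to at most $cd$ training points, then the MR test, run on any number of fresh points, has power at most $\alpha+\eta$ at some $Q_v$.*

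**Binary classification.** Let $y\in\{\pm1\}$ and $x|y\sim\mathsf N(y\mu,I_d)$, and suppose the feature condition holds. Here $D=2\Phi(|\mu_i-\mu_j|/\sqrt2)-1$. One of the two $1$-admissible scores $\pm\mathrm{sign}(y(x_i-x_j))$ has mean $D$. Run (2) with both, each at level $\alpha/2$. By Hoeffding's inequality, the power is at least $1-\beta$ once
$$D-\tau-\tau_X\ge\sqrt{2/n}\,\Big(\sqrt{\log(2/\alpha)}+\sqrt{\log(1/\beta)}\Big).$$
No model estimate is needed. When the left side is nonpositive, Theorem 3.1 shows that no valid test has power above $\alpha$.

## 4 Concluding Remarks

We have characterized the alternatives that a valid closeness-of-influence test can detect, and found the optimal sample size in linear regression away from the thresholds. The rate at $\tau=\Delta_k$ remains open. We have also not shown that every inequality $\Delta_{k-1}\le\Delta_k$ is strict, only that the first and infinitely many others are. The constants in Algorithm 1 are conservative, and we have not evaluated it numerically.

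## A Proof of Theorems and Technical Lemmas

We use two standard Gaussian facts.

**(G1)** An $n_1\times n_2$ standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(G2)** If $G,G'$ are $\lambda$-correlated standard Gaussian vectors, then $\mathbb Ef(G)f(G')\le\|f\|_{1+|\lambda|}^2$. A polynomial $S$ of degree $h$ in Gaussian variables satisfies $\|S\|_4\le3^{h/2}\|S\|_2$ (O'Donnell, 2014, Chapters 9–11).

### A.1 Proof of Proposition 2.2

Fix $O=\{x,\bar x\}$ and write $w=w(x)$, $w'=w_P(x)$. Label the two points so that $w'\ge w$. Then
$$\begin{aligned}w'g(x,y)+(1-w')g(\bar x,y')&=\frac{1-w'}{1-w}\big[wg(x,y)+(1-w)g(\bar x,y')\big]+\frac{w'-w}{1-w}\,g(x,y)\\&\le\mathbb I(y\ne y')+2\kappa(w'-w).\end{aligned}$$
Integrate against a maximal coupling of $K_x$ and $K_{\bar x}$. ∎

### A.2 Proof of Theorem 2.3

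**Part (a).** Let $\delta=\tau+\kappa\tau_X$. We may assume $\delta\le B$, since otherwise the rule never rejects. Let $c(O)$ be the bound in Proposition 2.2, so that $\mathbb Ec(O)\le\delta$. Given $O_1,\dots,O_n$, the observations are independent, and convexity gives, for $\lambda>0$,
$$\mathbb E[e^{\lambda g_m(X_m,Y_m)}\mid O_1,\dots,O_n]\le\cosh\lambda B+\frac{c(O_m)}B\sinh\lambda B.$$
The right sides are iid. By Hoeffding's lemma for a $\pm B$ variable with mean $\delta$,
$$\mathbb Ee^{\lambda\sum_m g_m}\le\Big(\cosh\lambda B+\frac\delta B\sinh\lambda B\Big)^n\le e^{n\lambda\delta+n\lambda^2B^2/2}.$$
Chernoff's bound proves (a).

For (b), put $\Lambda'=2\Lambda\log(2e/\alpha)$.

**Lemma A.1.** *Let $\epsilon_n\le1$ and fix $(x_m,y_m)_{m\le n}$. Suppose the columns of $\Xi$ are iid with mean $s\in\mathbb R^n$ and covariance $\Sigma$, where $\|\Sigma\|\le\Lambda'$. Put $t_m=\max(1,|s_m|)$ and $M=\frac1n\sum_mt_m^{2k}$. Then*
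$$\mathbb E\hat T=\frac1n\sum_m\big[\Psi(x_m,y_m,s_m)-\epsilon_n(1+s_m^{2k})\big],\qquad\operatorname{Var}\hat T\le\frac\alpha2\epsilon_n^2M^2.$$

*Proof.* Independence gives $\mathbb E\hat s_{m,h}=s_m^h$, and hence the mean. Let $b_{mh}$ be the $h$th Taylor coefficient at $s_m$ of $t\mapsto\Psi(x_m,y_m,t)-\epsilon_n(1+t^{2k})$. Then
$$|b_{mh}|\le(C_\Psi+1)\binom{2k+1}{h+1}t_m^{2k-h}.$$
Expanding each product around $s_m$ gives
$$\hat T=\frac1n\sum_{h=0}^{2k}\binom nh^{-1}\sum_{|I|=h}\sum_mb_{mh}\prod_{l\in I}(\Xi_{ml}-s_m).$$
Terms with different $I$ are orthogonal. The entrywise $h$th power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes h}$, so its norm is at most $\Lambda'^h$. Thus
$$\operatorname{Var}\hat T\le\sum_{h=1}^{2k}\Big(\frac{2k\Lambda'}n\Big)^h\frac1{n^2}\sum_mb_{mh}^2.$$
The sum $\sum_mt_m^{4k-2h}$ is at most $nM$ if $h\ge k$, and at most $(nM)^{2-h/k}$ if $h<k$. In both cases it is at most $M^2n^{2-h/(2k)}$. Put $\varrho=2k\Lambda'n^{-1-1/(2k)}$, which is at most $1$ because $\epsilon_n\le1$. We obtain
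$$\operatorname{Var}\hat T\le(C_\Psi+1)^24^{2k+1}\varrho M^2=\tfrac\alpha2\epsilon_n^2M^2.\qquad∎$$

**Part (b).** Assume $\epsilon_n\le1$ and condition on the first $n$ points. Replace by zero every column of $\Xi$ whose squared norm exceeds $n\Lambda$. This changes nothing when the norm check passes. The modified columns $\xi_l$ are iid and bounded. Their mean $s$ is a function of $O_1,\dots,O_n$. Let $\lambda$ be the top eigenvalue of $\mathbb E\xi_l\xi_l^{\mathsf T}$, with unit eigenvector $a$.

Suppose $\lambda>\Lambda'$. The variables $\eta_l=(a^{\mathsf T}\xi_l)^2/(n\Lambda)$ lie in $[0,1]$, and their sum has mean $\lambda/\Lambda$. Passing the norm check forces $\sum_l\eta_l\le1$. This has probability at most
$$e\,\mathbb Ee^{-\sum\eta_l}\le e^{1-\lambda/(2\Lambda)}\le\alpha/2.$$

Suppose $\lambda\le\Lambda'$. By Lemma A.1, the statistic computed from the modified columns has mean at most $\frac1n\sum_m\Psi(x_m,y_m,s_m)-\epsilon_nM$. By Chebyshev's inequality, it exceeds $\frac1n\sum_m\Psi(x_m,y_m,s_m)$ with probability at most $\alpha/2$.

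So, outside an event of probability $\alpha/2$, rejection implies that $\frac1n\sum_m\Psi(x_m,y_m,s_m)$ reaches the threshold in (3). Clipping only increases the scores $\Psi(\cdot,\cdot,s_m)$. Part (a) therefore bounds the probability of this last event by $\alpha/2$. ∎

### A.3 Proof of Proposition 2.4

Write $P=(1-D)S+DR$ and $\bar P=(1-D)S+D\bar R$, where $S$ is their normalized common part. With probability $(1-D)^2$, both compared points come from $S$, and the comparison is a fair coin. Hence $|\pi_T-\frac12|\le\frac12(1-(1-D)^2)$. Hoeffding's inequality gives the claim about power. ∎

### A.4 Proof of Theorem 3.1

**A family of scores.** Represent $O$ by the point $x$ with $x_i\ge x_j$. Suppressing the dependence on $O$, write
$$w=w(x),\quad w'=w_Q(x),\quad\omega=w(1-w),\quad\nu_1=w'K_x,\quad\nu_0=(1-w')K_{\bar x}.$$
Let $\zeta=(1-w)\nu_1-w\nu_0$. Its positive and negative parts $\zeta^\pm$ have masses $m_\pm$, with $m_+-m_-=w'-w$. Put $m=\min(m_+,m_-)$ and $\varsigma=\tau_X-2\mathbb E|w'-w|\ge0$.

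Consider the scores
$$g(x,y)=(1-w)f,\qquad g(\bar x,y)=-wf,\qquad f=\pm\big(2\kappa-\min(4\kappa,1/\omega)\,\mathbb I_E(O,y)\big), \tag{5}$$
where $E$ is measurable and the sign depends on $O$. Set $g=0$ where $x=\bar x$; there $\zeta=0$. These scores are $\kappa$-admissible and already clipped. Take the sign $+$ where $m_+\ge m_-$ and $-$ elsewhere, and let $E$ be a Hahn set carrying the smaller part of $\zeta$. Since $\mathbb E[g|O]=\int f\,d\zeta$, this gives
$$\mathbb E_Qg-\kappa\tau_X=\mathbb E[m\min(4\kappa,1/\omega)]-\kappa\varsigma. \tag{6}$$

Choose $\vartheta(O)\in[0,1]$ and $\kappa$ as follows.

- If $\varsigma\ge4\mathbb Em$, take $\vartheta=1$ and let $\kappa\to0$.
- If $\varsigma=0<4\mathbb Em$, take $\vartheta=0$ and let $\kappa\to\infty$.
- Otherwise choose $\omega_0>0$ and $\vartheta$ so that $\vartheta=1$ on $\{\omega<\omega_0\}$, $\vartheta=0$ on $\{\omega>\omega_0\}$, and $4\mathbb E[m\vartheta]=\varsigma$. Take $\kappa=1/(4\omega_0)$.

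In each case $4\mathbb E[m\vartheta]\le\varsigma$, and (6) equals or tends to $\tau^*:=\mathbb E[m(1-\vartheta)/\omega]$. Thus $\Gamma(Q)\ge\tau^*$.

**A matching decomposition.** Let $c=m(1-\vartheta)$ and $\lambda=\min(\nu_1/w,\nu_0/(1-w))$. With $0/0=0$, the pair $(\nu_1,\nu_0)$ is the sum of the three pairs
$$\Big(w\lambda+\frac{c\,\zeta^+}{(1-w)m_+},\ (1-w)\lambda+\frac{c\,\zeta^-}{wm_-}\Big),\quad\Big(\frac{(m_+-c)\zeta^+}{(1-w)m_+},\ 0\Big),\quad\Big(0,\ \frac{(m_--c)\zeta^-}{wm_-}\Big).$$
After normalization, each pair is a conditional law given $O$. Define its *influence cost* and *feature cost* as its mass times its values of $d_{\mathsf{TV}}(K_x,K_{\bar x})$ and $2|w'-w|$, respectively.

The two masses in the first pair are in ratio $w:(1-w)$, and its costs are $(c/\omega,0)$. The other two pairs have costs $(0,2(m_\pm-c))$. The expected total costs are therefore $\tau^*$ and
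$$2\mathbb E|w'-w|+4\mathbb E[m\vartheta]\le\tau_X.$$
Applying Proposition 2.2 to each component gives $\mathbb E_Qg\le\tau^*+\kappa\tau_X$ for every $\kappa$-admissible $g$. Hence $\Gamma(Q)=\tau^*$.

**Part (a).** In (5), restrict $\kappa$ to the rationals. Restrict $E$ and the set determining the sign to countable algebras generating the Borel sets. Every Borel set is approximable in measure by such sets, so this countable family still has supremum $\Gamma(Q)$ for every $Q$. Run (2) with its $l$th member at level $2^{-l}\alpha$, and reject if any run rejects. The union bound gives validity. If $\Gamma(Q)>\tau$, some member has mean above $\tau+\kappa\tau_X$, and Hoeffding's inequality gives exponential decay.

**Part (b).** Add a fourth component $(w\delta_0,(1-w)\delta_0)$, which has zero costs. Give it weight $\eta\in(0,1)$, scale the others by $1-\eta$, and call the resulting law $Q_\eta$.

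Partition the range of $O$ into $N$ cells of equal probability, and draw an independent uniform variable for each cell. At every $O$, use the variable of its cell to select one normalized component, with probabilities equal to the component masses. This defines a random law $P^*$ with the same marginal for $O$.

For $P^*$, the two quantities in (1) have means at most $(1-\eta)\tau$ and $(1-\eta)\tau_X$, and variances $O(1/N)$. A quantity whose mean is zero vanishes almost surely. Hence $\mathbb P(P^*\in\mathcal H_0)\to1$ as $N\to\infty$.

When the $n$ observations fall in distinct cells, their law averaged over $P^*$ agrees with their law under $Q_\eta$. A valid test therefore has power at $Q_\eta$ at most $\alpha+\mathbb P(P^*\notin\mathcal H_0)+n^2/N$. Let $N\to\infty$ and then $\eta\to0$.

**Part (c).** If $w\equiv1/2$, then $\tau^*=(4\mathbb Em-\varsigma)_+$ and $D(Q)=2\mathbb E|w'-w|+4\mathbb Em$. If $\tau_X=0$, then $\zeta=\omega(K_x-K_{\bar x})$ and $\tau^*=\mathbb E[m/\omega]=\Delta(Q)$. ∎

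### A.5 Proof of Theorem 3.2(a) and (c)

Part (c) follows from Theorem 3.1. For (a), choose a certificate of degree at most $2k$ with $\mathbb E\Psi>\tau$. It is admissible for $\kappa=\max(1,\sup\Psi)$. If $k=0$, use (2) and Hoeffding's inequality.

If $k\ge1$, run Algorithm 1 with
$$\phi(x;x',y')=a\,\mathrm{sign}(y')\,z^{\mathsf T}z',\qquad a=\frac1r\sqrt{\frac{\pi(b^2+r^2+\sigma^2)}2},\qquad\Lambda=9a^2(\sqrt d+2\sqrt n)^2.$$
Let $\mathbf Z,\mathbf Z'$ have rows $z_m,z'_l$. Gaussian regression gives $\mathbb E[a\,\mathrm{sign}(Y)Z]=v$. So, given the first $n$ points, the columns of $\Xi$ have mean $(V_m)_{m\le n}$ and second moment $a^2\mathbf Z\mathbf Z^{\mathsf T}$.

Apply (G1) to $\mathbf Z$, and to the restriction of $\mathbf Z'$ to the row space of $\mathbf Z$. With probability at least $1-2e^{-n/2}$, their norms are at most $\sqrt d+2\sqrt n$ and $3\sqrt n$. Together these bounds make the norm check pass. The first alone makes Lemma A.1 applicable once $\epsilon_n\le1$.

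Since $V$ has all moments, Lemma A.1 and Chebyshev's inequality yield
$$\hat T=\mathbb E\Psi(U,Y,V)+O_{\mathbb P}(\epsilon_n+n^{-1/2}),$$
uniformly in $d$ and $v$. Also $\epsilon_n^2=O((d+n)/n^{1+1/(2k)})$. Taking $n\ge Cd^{2k/(2k+1)}$ with $C$ large proves (a).

Finally, if the same test is used at nearby parameter values, the column mean becomes $(\lambda V_m)$ with $\lambda$ near $1$. The quantity $\mathbb E\Psi(U,Y,\lambda V)$ is continuous in the parameters, so each test works on an open parameter set. For each $k$, countably many such sets cover the parameters with $\Delta_k>\tau$. Running all these tests at levels $2^{-l}\alpha$ removes the need to know $b,r,\sigma$. ∎

### A.6 Proof of Theorem 3.2(b)

We construct a null law whose first $2k-1$ conditional moments along $v$ agree with those of $Q_v$. We then show that the two are indistinguishable when $v$ is random.

Let $q(u,y,s)$ be the density of $(U,Y,V)$. Call an integrable $f$ *balanced* if $\int f(u,y,s)\,dy$ is even in $u$. Extend $D$ to the seminorm $D(f)=\frac12\int|f(u,y,s)-f(-u,y,s)|$, which is at most $\|f\|_1$.

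**Lemma A.2.** *If $\tau>\Delta_{k-1}$, there are a balanced probability density $p$ and a compact box $\mathcal B\subset\mathbb R^2$ such that $D(p)<\tau$,*
$$|p-q|\le C\varphi(s)\,\mathbb I_{\mathcal B}(u,y),\qquad\text{and}\qquad\int s^h(p-q)\,ds=0\quad(0\le h<2k).$$

*Proof.* **Step 1: a finite moment problem.** Let $\mathcal B=[-N_1,N_1]\times[-N_2,N_2]$ with $N_2\ge1$. Partition $(0,N_1]$ into short intervals $I$. Partition the $y$-axis into sets $J$, namely short intervals in $[-N_2,N_2]$ and the tail $\{|y|>N_2\}$. The *cell moments* of a measure are its integrals of $s^h$, $h<2k$, over the cells $(\pm I)\times J$.

An *atom* $(I,J,J',s)$ puts mass $1/2$ on each of $I\times J$ and $(-I)\times J'$, at the value $s$. Its cost is $\mathbb I(J\ne J')$. We claim that finite nonnegative combinations of atoms approximate the cell moments of $q$ arbitrarily well, at cost at most $\Delta_{k-1}+o(1)$.

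Suppose not. Separate the vector (cell moments of $q$, $\Delta_{k-1}$) from the closed convex cone generated by $(0,1)$ and the moment–cost vectors of the atoms. This gives $\lambda\ge0$ and a cellwise polynomial $\Psi$ of degree at most $2k-1$, zero outside the cells, such that
$$\Psi(u,y,s)+\Psi(-u,y',s)\le2\lambda\,\mathbb I(y\ne y'),\qquad\mathbb E\Psi>\lambda\Delta_{k-1}.$$
If $\lambda=0$, balance of $q$ gives $\mathbb E\Psi\le0$, which is impossible. So we may take $\lambda=1$.

Subtracting a term $c(u)s^h$ with $c$ odd changes neither (4) nor $\mathbb E\Psi$. The left side of (4) is bounded above in $s$, so the coefficient of $s^{2k-1}$ satisfies $c(u,y)+c(-u,y')=0$ for all $y,y'$. It is therefore an odd function of $u$ alone, and we delete it. For $k=1$, what remains is a certificate of degree zero.

For $k\ge2$, also subtract $\epsilon s^{2k-2}$. The leading coefficient now satisfies $c(u,y)+c(-u,y')\le-2\epsilon$. Put $c^*(u)=\max_yc(u,y)$ and subtract $\frac12(c^*(u)-c^*(-u))s^{2k-2}$. Every leading coefficient is then at most $-\epsilon$. There are finitely many cells, so the result is bounded above.

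For small $\epsilon$, we have in either case a certificate of degree at most $2k-2$ with mean above $\Delta_{k-1}$. This contradiction proves the claim.

**Step 2: exact matching.** Fix $\eta\in(0,1)$ with $\Delta_{k-1}+5\eta<\tau$. Take $\mathcal B$ large enough that $\mathbb P((U,Y)\notin\mathcal B)\le\eta$.

Take a combination from Step 1 with cost at most $\Delta_{k-1}+\eta$. Spread each atom uniformly over its cells and over a tiny interval of $s$, using $[-1,1]$ in place of the $y$-tail. This gives a bounded, compactly supported, balanced $p_1\ge0$ with $D(p_1)\le\Delta_{k-1}+\eta$. To account for the tails, define
$$t(u,s)=\mathbb I(|u|\le N_1)\int_{|y|>N_2}q\,dy,\qquad p_2=q\,\mathbb I_{\mathcal B^c}+\tfrac12\mathbb I(|y|\le1)\,t(-u,s).$$
Then $p_2$ is balanced and has mass at most $2\eta$.

Choose bounded functions $\chi_h$ supported on $[-1,1]$ with $\int s^{h'}\chi_h\,ds=\mathbb I(h=h')$ for $h,h'<2k$. Set
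$$E_h(u,y)=(1-\eta)\int s^h(q-p_1-p_2)\,ds,\qquad p=(1-\eta)(p_1+p_2)+\eta q+\sum_{h<2k}E_h\chi_h.$$
This $p$ is balanced, matches the moments exactly, and equals $q$ outside $\mathcal B$. It also satisfies $|p-q|\le C\varphi(s)$.

It remains to check positivity and bound $D(p)$. On $\mathcal B$,
$$|E_h|\le\mathbb I(|y|\le1)\,\sup_u\int|s|^h\,t(u,s)\,ds+o(1).$$
The $o(1)$ is uniform as we first refine the partition and then improve the approximation in Step 1, because $\int s^hq\,ds$ is continuous. The first term tends to zero as $N_2\to\infty$ with $N_1$ fixed.

Now $q$ is positive and continuous. Choose $N_2$ so that the first term is small relative to the minimum of $\eta q$ on $\{|u|\le N_1,\ |y|\le1,\ |s|\le1\}$. Then make the $o(1)$ small relative to its minimum on $\mathcal B\times[-1,1]$. This ensures $|\sum_hE_h\chi_h|\le\eta q$. Hence $p\ge0$ and $D(p)\le\Delta_{k-1}+5\eta$. ∎

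The next estimate is of a classical type; compare Taqqu (1977).

**Lemma A.3.** *Let $v_1,\dots,v_J$ be unit vectors and $\bar\rho=\max_{h\ne h'}|v_h^{\mathsf T}v_{h'}|$. Suppose $|f_h|\le1$ and $f_h$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree less than $k_h$. For a standard Gaussian vector $G$,*
$$\Big|\mathbb E\prod_hf_h(v_h^{\mathsf T}G)\Big|\le C\bar\rho^{\,m},\qquad m=\max\Big(\max_hk_h,\ \tfrac12\sum_hk_h\Big),$$
*where $C$ depends only on $J$ and $m$.*

*Proof.* The bound is trivial for $\bar\rho>1/(2J)$. Otherwise, view the expectation as a function of the correlations. Differentiating the Gaussian density shows that its derivatives of each order are bounded in this region.

Differentiating the density in correlation $(h,h')$ is the same as differentiating it in variables $h$ and $h'$. So, at the identity matrix, a derivative of order $N$ equals $\prod_h\int f_h\mathrm{He}_{n_h}\varphi$, where $\mathrm{He}$ denotes the Hermite polynomials, $n_h\le N$ and $\sum_hn_h=2N$. This vanishes if $N<m$. Apply Taylor's theorem. ∎

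Write $a=(u,y)$, with marginal density $q_A$, and let $\gamma=q_A\otimes\mathsf N(0,I_{d-1})$. For $t\in[0,1]$, define a density with respect to $\gamma$ by
$$L_v(a,z)=\frac{(1-t)q+tp}{q_A\,\varphi}(a,v^{\mathsf T}z).$$
At $t=0$ this is $Q_v$. At $t=1$ it is a law $P_v$ with swap-invariant features and $\Delta(P_v)=D(p)<\tau$, so $P_v\in\mathcal H_0$. Give $v$ the uniform prior on the sphere. Let $\langle\cdot\rangle$ denote the average over independent posterior draws.

**Lemma A.4.** *For the posterior given at most $n$ observations, and every fixed $m\ge1$,*
$$\mathbb E\langle|v_1^{\mathsf T}v_2|^m\rangle\le C\rho_n^m,\qquad\rho_n=n/d+d^{-1/2},$$
*uniformly in $t$.*

*Proof.* The posterior density with respect to the prior is $\prod_lL_v(a_l,z_l)/\mathcal Z$, where $\mathcal Z$ is the marginal likelihood. Let $e^{\mathcal K}$ be its supremum. We have $\log L_v\le C(1+\|a\|^2)$ and $\mathbb P(\mathcal Z\le e^{-x})\le e^{-x}$. Hence $\|\mathcal K\|_m\le Cn$.

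Put $d_0=d-1$, and extend the posterior density to a function $f$ on $\mathbb R^{d_0}$ that is constant on rays. It has Gaussian mean one and is at most $e^{\mathcal K}$. By (G2), $\mathbb Ef(G)f(G')\le e^{2\mathcal K|\lambda|}$.

Write the left side using the density of $(G,G')$ relative to an independent pair. Jensen's inequality in the two radii, each distributed as $R\sim\chi_{d_0}$, gives
$$\Big\langle\exp\frac{\lambda(\mathbb ER)^2\,v_1^{\mathsf T}v_2-\lambda^2d_0}{1-\lambda^2}\Big\rangle\le e^{2\mathcal K|\lambda|}.$$
Take $\lambda=\pm1/(2\sqrt{d_0})$ and use $(\mathbb ER)^2\ge d_0/3$. Then
$$\big\langle e^{\sqrt{d_0}\,|v_1^{\mathsf T}v_2|/6}\big\rangle\le2e^{1/3+\mathcal K/\sqrt{d_0}}.$$
It follows that $\langle|v_1^{\mathsf T}v_2|^m\rangle\le C(\mathcal K/d_0+d_0^{-1/2})^m$. Take expectations. ∎

**Interpolation.** For $0<t<1$, let $\mathcal Z_t$ be the marginal likelihood of all $n$ observations. Write $\partial_t\log\mathcal Z_t=\sum_lS_l$, where $S_l$ comes from differentiating the $l$th factor. By exchangeability, the Fisher information is
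$$I(t)=n\,\mathbb ES_1^2+n(n-1)\,\mathbb ES_1S_2.$$
By Lemma A.2, the derivative $\dot L_v=\partial_tL_v$ vanishes for $a\notin\mathcal B$. For $a\in\mathcal B$, both $L_v$ and $\dot L_v$ are uniformly bounded. For fixed $a$, as functions of $v^{\mathsf T}z$, the function $L_v-1$ has Gaussian mean zero and $\dot L_v$ is orthogonal to polynomials of degree below $2k$. Finally, $|\dot L_v|\le L_v/t_*$, where $t_*=\min(t,1-t)$.

**The cross term.** Condition on observations $3,\dots,n$ and use their posterior. Put
$$H=\langle L_v\otimes L_v\rangle,\qquad H_1=\langle\dot L_v\otimes L_v\rangle,\qquad H_2=\langle L_v\otimes\dot L_v\rangle.$$
The conditional mean of $S_1S_2$ is $\int H_1H_2/H\,d\gamma^{\otimes2}$. The integrand vanishes unless $a_1,a_2\in\mathcal B$, so fix such a pair and expand
$$\frac1H=\sum_{h<8k}(1-H)^h+\frac{(1-H)^{8k}}H.$$

The polynomial part gives a fixed linear combination of the terms $H_1H_2H^h$. Write each as an average over $h+2$ posterior draws. The integral over $(z_1,z_2)$ then factors into two Gaussian integrals, each containing one factor $\dot L$. By Lemma A.3, their product is $O(\bar\rho^{4k})$.

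For the remainder, use $|H_1H_2|/H\le C/t_*$ and
$$H-1=\big\langle(L_v-1)\otimes L_v+1\otimes(L_v-1)\big\rangle.$$
Expand the even power $(H-1)^{8k}$ over $8k$ posterior draws. Each term has $8k$ centered factors, divided between the two Gaussian integrals. Lemma A.3 again gives $O(\bar\rho^{4k})$. By Lemma A.4,
$$|\mathbb ES_1S_2|\le C\rho_n^{4k}/t_*.$$

**The diagonal term.** Condition on observations $2,\dots,n$. The conditional mean of $S_1^2$ is $\int\langle\dot L_v\rangle^2/\langle L_v\rangle\,d\gamma$. Expand the reciprocal as above, to order $4k$. Each polynomial term contains a factor $\dot L$. The remainder is supported on $a\in\mathcal B$ and is at most $C\langle L_v-1\rangle^{4k}/t_*$. Lemmas A.3 and A.4 give $\mathbb ES_1^2\le C\rho_n^{2k}/t_*$.

**Conclusion.** With $\delta_n=n\rho_n^{2k}$, we have $I(t)\le C(\delta_n+\delta_n^2)/t_*$. By Cauchy–Schwarz,
$$d_{\mathsf{TV}}\big(\mathbb E_vQ_v^{\otimes n},\mathbb E_vP_v^{\otimes n}\big)\le\frac12\int_0^1\sqrt{I(t)}\,dt\le C\sqrt{\delta_n+\delta_n^2}.$$
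Moreover $\delta_n\le C(n^{2k+1}/d^{2k}+n/d^k)$. If $n\le cd^{2k/(2k+1)}$ with $c$ small, the distance is below $1-\alpha-\beta$. Every $P_v$ is a null law, so every valid test has average power below $1-\beta$. ∎

### A.7 Proof of Proposition 3.3

**The first threshold.** Apply Proposition 2.2 to $(U,Y)$ with the swap $u\mapsto-u$. It shows that $\mathrm{sign}(uy)$ is an optimal certificate of degree zero, which gives the formula for $\Delta_0$.

On the strip $|y|\le\eta$, replace this certificate by $-\epsilon\,\mathrm{sign}(u)s-\epsilon^2s^2/4$. The result is at most $1$ and satisfies (4). Given $Y=0$, the variables $U,V$ are centered Gaussians with negative correlation. For small $\epsilon$, the replacement therefore has positive conditional mean at $Y=0$. The conditional mean of $\mathrm{sign}(UY)$ tends to zero as $Y\to0$. A small $\eta$ thus gives $\Delta_1>\Delta_0$.

**Upper bound on the gap.** Put $R=Y-rV=bU+\sigma\varepsilon$. Let $\zeta$ have density proportional to $(\sin(x/4)/x)^4$. It is symmetric, has finite variance, and has characteristic function supported in $[-1,1]$. Define $F(x)=\mathbb E\,\mathrm{sign}(x+\zeta/t)$. Fourier inversion gives $\|F^{(h)}\|_\infty\le t^h$.

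The function $x\mapsto\mathbb E[\mathrm{sign}(U)\,\mathrm{sign}(R+x)]$ has a bounded second derivative. Hence $\mathbb E[\mathrm{sign}(U)F(R)]\ge\Delta_\infty-C/t^2$. Now set
$$\Psi=\mathrm{sign}(u)\sum_{h<2k}F^{(h)}(y)\frac{(-rs)^h}{h!}-\frac{(rts)^{2k}}{(2k)!}.$$
By Taylor's theorem, $\Psi$ lies below $\mathrm{sign}(u)F(y-rs)$, by at most $2(rts)^{2k}/(2k)!$. So it is a certificate, and
$$\mathbb E\Psi\ge\Delta_\infty-C/t^2-2(r^2t^2/2)^k/k!.$$
For $t^2=k/(2r^2)$, the last term is at most $2(e/4)^k$. Hence $\Delta_\infty-\Delta_k\le C/k$.

**Lower bound on the gap.** Let $\Omega(x)=\int\omega(\xi)\sin(\xi x)\,d\xi$, where $\omega$ is a smooth probability density supported in $[1,2]$. This is an odd Schwartz function with $|\Omega(x)|\le\min(1,2|x|)$ and $\int_0^\infty\Omega=\int\omega(\xi)\xi^{-1}d\xi>0$. For $t\ge1$, put
$$\chi=\frac\epsilon t\,\mathrm{sign}(U)\,\mathbb I(|U|\ge1)\,\Omega(tR).$$
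Fix $\epsilon\le1$ small enough that $|\chi|\le|\tanh(bUR/\sigma^2)|$ for all $t\ge1$. The function $\chi_0(U)=\mathbb E[\chi|U,V]$ is even in $U$ and bounded in absolute value by $e^{-\sigma^2t^2/2}$. So $q(1-\chi)$ is nonnegative and balanced.

With $\bar q(u,y,s)=q(-u,y,s)$, we have $(q-\bar q)/(q+\bar q)=\tanh(bUR/\sigma^2)$. Therefore, for large $t$,
$$D\big(q(1-\chi)\big)=\Delta_\infty-\frac\epsilon t\,\mathbb E\big[\mathbb I(|U|\ge1)\,\Omega(t|R|)\big]\le\Delta_\infty-\frac c{t^2}.$$
The inequality follows by rescaling $R$ and using dominated convergence. Proposition 2.2, applied to the normalization of $q(1-\chi)$, shows that every certificate satisfies
$$\mathbb E\Psi\le\Delta_\infty-c/t^2+\mathbb E[\Psi\chi]. \tag{7}$$

Let $\Psi$ have degree at most $2k$. We may assume $\mathbb E\Psi\ge0$. Put $Y'=-bU+rV+\sigma\varepsilon'$, with fresh noise, and
$$S=2-\Psi(U,Y,V)-\Psi(-U,Y',V).$$
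Then $S\ge0$ and $\mathbb ES\le2$. The vectors $(U,Y,Y',V)$ and $(-U,Y',Y,V)$ have the same law, and $Y,Y'$ are independent given $(U,V)$. It follows that
$$\mathbb E[\Psi\chi]=\mathbb E\chi_0+\tfrac12\mathbb E[S\chi_0]-\mathbb E[S\chi].$$

Given $(U,Y,Y')$, the variable $V$ is Gaussian with variance $s_0^2=\sigma^2/(\sigma^2+2r^2)$. Conditionally, $S$ is thus a nonnegative polynomial of degree at most $2k$ in a standard normal $G$. By (G2) and Hölder's inequality, $\|S\|_2\le9^k\|S\|_1$.

The projection of $e^{\mathrm i\lambda G}$ onto polynomials of degree at most $2k$ has squared norm $\mathbb P(\mathrm{Poisson}(\lambda^2)\le2k)\le4^ke^{-\lambda^2/2}$. Conditionally, $\chi$ is a mixture of sinusoids in $G$ with frequencies at least $trs_0$ and total weight at most one. Cauchy–Schwarz now gives
$$|\mathbb E[\Psi\chi]|\le2e^{-\sigma^2t^2/2}+2\cdot18^ke^{-t^2r^2s_0^2/4}.$$
Take $t^2=C_1k$ with $C_1$ large. The right side is then at most $c/(2t^2)$ for all $k\ge1$, and (7) gives $\Delta_\infty-\Delta_k\ge c'/k$. ∎

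### A.8 Proof of Proposition 3.4

Use the notation of Section A.6 with $t=0$, and take the posterior given the $n$ training points. Since $D(\gamma)=\Delta_0$, Proposition 2.4 gives $|\pi_T(\gamma)-\frac12|\le\Delta_0$.

The functional $\pi_T$ is the mean of a $[0,1]$-valued function of two observations. Hence, for any compact box $\mathcal B$,
$$\big\langle(\pi_T(Q_v)-\pi_T(\gamma))^2\big\rangle\le\int\big|\langle L_v^{\otimes4}\rangle-1\big|\,d\gamma^{\otimes4}\le8\,\mathbb P((U,Y)\notin\mathcal B)+C_{\mathcal B}\langle|v_1^{\mathsf T}v_2|\rangle^{1/2}.$$
The last step is Cauchy–Schwarz on $\mathcal B^4$. For $a\in\mathcal B$, Lemma A.3 shows that the Gaussian integral of $L_{v_1}L_{v_2}$ is $1+O(|v_1^{\mathsf T}v_2|)$.

Choose $\mathcal B$ large, then $c$ small and $d$ large. By Lemma A.4 and Markov's inequality, $|\pi_T(Q_v)-\frac12|\le\tau$ with probability at least $1-\eta$ over $v$ and the training data. On this event, Hoeffding's inequality bounds the rejection probability by $\alpha$. The power averaged over $v$ is therefore at most $\alpha+\eta$. ∎
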